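# Quasi-Polynomial Width is Necessary for Set Representation with Symmetric Feature Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A set network compresses $N$ vectors from $\mathbb R^D$ into one vector of dimension $L$. Wang et al. (2024) showed that DeepSets does this without loss at $L=\mathrm{poly}(N,D)$, using an "anchor" that treats the feature channels unequally. We show that polynomial width fails once the embedding must respect sign flips or permutations of the channels. For fixed $N$, the minimal width has order $D^{\lfloor\log_2N\rfloor+1}$. It is polynomial in $N$ and $D$ exactly when $\min\{N,D/\log N\}$ is bounded. For sign flips we determine it within a factor of 21 for all $N,D\ge2$. The lower bounds apply to every architecture and allow the symmetries to act on the latent space by arbitrary homeomorphisms. The upper bounds are attained by DeepSets with polynomial encoders. We also separate such symmetric DeepSets networks superpolynomially from Relational Networks, at constant error and with arbitrary activations.

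## 1 Introduction

Set-valued data often has symmetries besides the order of its elements. Eigenvector features are defined only up to the sign of each channel (Lim et al., 2023), and the columns of an exchangeable matrix have no preferred order (Hartford et al., 2018). Networks for such data are built so that their hidden representations transform along with the input (Maron et al., 2020).

The basic architecture for a set $X=\{x^{(1)},\dots,x^{(N)}\}$ in $\mathbb R^D$ is DeepSets (Zaheer et al., 2017):
$$f(X)=\rho(\Phi(X)),\qquad \Phi(X)=\sum_{i=1}^N\phi(x^{(i)})\in\mathbb R^L.\tag{1}$$
One encoder $\phi$ can serve all continuous set functions only if $\Phi$ determines $X$. The question is how large the width $L$ must be.

Without channel symmetries, the order of growth is known. Width $N$ is optimal for $D=1$ (Wagstaff et al., 2019). For $D>1$, Segol & Lipman (2020) used exponentially many monomials, and Zweig & Bruna (2022) proved an exponential lower bound for complex analytic networks. Wang et al. (2024) showed that polynomial width suffices for continuous networks, using a linear layer followed by powers (LP) or exponentials (LE). Generic weights give injectivity at width $2ND+1$ (Dym & Gortler, 2024; Amir et al., 2023).

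The construction of Wang et al. mixes the channels with unequal weights to form an *anchor*, against which every channel is aligned. Their last appendix refutes an earlier construction that treats all pairs of channels alike (Fereydounian et al., 2022), using two sets of four points in $\mathbb R^3$. This suggests a question: *can polynomial width be achieved without breaking the symmetry between channels?*

**Table 1.** Widths of injective set embeddings. The quantities $B$ and $W$ are defined in Eq. 3. Both have order $D^{\lfloor\log_2N\rfloor+1}$ for fixed $N$.

| Work | Channel symmetry | Lower bound | Upper bound |
|---|---|---|---|
| Wang et al. (2024), LP | none | $N(D+1)$ | $N^5D^2$ |
| Wang et al. (2024), LE | none | $ND$ | $N^4D^2$ |
| Dym et al. (2026); Lester & Sørensen (2026), LP | none | $\Omega(ND\log N)$ | $O(ND\log N\log\log N)$ |
| Dym & Gortler (2024); Amir et al. (2023) | none | $ND$ | $2ND+1$ |
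| This paper | sign flips | $W$ | $21W$ |
| This paper | permutations | $B/(16N^2)$ | $4N^2B$ |

**Our Contribution.** We answer the question negatively and determine the width that symmetry requires.

- For sign flips, the bounds match up to an absolute constant. For permutations, they match up to a factor polynomial in $N$. In both cases they are asymptotically equal when $N$ is a fixed power of two.
- The lower bounds assume neither sum pooling nor a linear action on the latent space. Since DeepSets attains them, more elaborate encoders gain at most these factors.
- A near-duplicate detector, computed by a Relational Network (Santoro et al., 2017) with one pooled coordinate, needs almost the same width in a symmetric DeepSets network.

**Practical Implications.** Sets of 32 vectors in $\mathbb R^{64}$ have a lossless embedding of width 4097. A lossless embedding that respects sign flips needs width above $10^8$. A model of moderate width must therefore break the symmetry or merge some inputs. Monomial encoders respect sign flips automatically, so no choice of monomials in the original channels reaches polynomial width.

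## 2 Preliminaries

### 2.1 Notations and Problem Setup

Throughout, $N,D\ge2$ and $[D]=\{1,\dots,D\}$. Sets may have repeated elements, and $\uplus$ adds multiplicities. We store a set as the rows of $X\in\mathbb R^{N\times D}$, and write $X\sim X'$ if the rows agree up to order. A linear map $g$ of $\mathbb R^D$ acts on every row, giving $gX$. For $S\subseteq[D]$, put $x^S=\prod_{j\in S}x_j$. The entrywise square of $x$ is $x^2$.

Let $\mathsf{Sign}$ be the group of diagonal $\pm1$ matrices and $\mathsf{Perm}$ the group of permutation matrices, both acting on $\mathbb R^D$. A *character* is a homomorphism to $\{\pm1\}$. The characters of $\mathsf{Sign}$ are $\chi_S(g)=\prod_{j\in S}g_{jj}$.

**Definition 2.1 (Embedding).** An *embedding* of width $L$ is a continuous map $\Phi:\mathbb R^{N\times D}\to\mathbb R^L$ such that $\Phi(X)=\Phi(X')$ if and only if $X\sim X'$.

**Definition 2.2 (Steerability).** Let $G$ be a group of invertible linear maps of $\mathbb R^D$. A *latent action* is an action $z\mapsto g\cdot z$ of $G$ on $\mathbb R^L$ by homeomorphisms. A map $\Phi$ is *$G$-steerable* if, for some latent action,
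$$\Phi(gX)=g\cdot\Phi(X)\qquad\text{for all }g,X.$$
We write $L_G(N,D)$ for the least width of a $G$-steerable embedding.

Standard equivariant networks use linear latent actions. The definition is strictly more general, since even an involution of $\mathbb R^3$ need not be conjugate to a linear one (Bing, 1952).

### 2.2 DeepSets and the Case of Small Groups

A small group can be handled by stacking copies of an encoder.

**Lemma 2.3 (Stacking).** If $G$ is finite, then $L_G(N,D)\le|G|(2ND+1)$.

*Proof.* There is a continuous $\phi:\mathbb R^D\to\mathbb R^{2ND+1}$ whose sum pooling is an embedding (Amir et al., 2023). Replace it by $(\phi(hx))_{h\in G}$. Then $G$ acts by permuting the blocks. ∎

For $\mathsf{Sign}$ and $\mathsf{Perm}$, this costs factors of $2^D$ and $D!$.

### 2.3 Curse of Symmetric Channels

An anchor assigns different numbers to different elements. A quantity unchanged by sign flips cannot do so for elements that differ only in their signs. The following sets consist entirely of such elements.

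**Definition 2.4 (Parity Sets).** Fix linearly independent $v_1,\dots,v_k\in\mathbb R^D$. For $a\in(0,\infty)^k$, let
$$E(a)=\Big\{\sum_j\epsilon_ja_jv_j:\ \epsilon\in\{\pm1\}^k,\ \prod_j\epsilon_j=1\Big\}.$$
Define $O(a)$ in the same way with $\prod_j\epsilon_j=-1$. Each set has $2^{k-1}$ elements.

Up to an affine change of coordinates, the counterexample of Wang et al. is the case $k=3$. If $gv_j=\pm v_j$ for every $j$, then $g$ preserves both sets when the product of these signs is $1$, and exchanges them otherwise.

This already obstructs a linear latent action $\pi$ of $\mathsf{Sign}$. Suppose $S\neq\emptyset$ and $2^{|S|-1}\le N$. Take the coordinate vectors indexed by $S$, and pad $E(\mathbf 1)$ and $O(\mathbf 1)$ with zero rows to obtain $E_S$ and $O_S$. If $\chi_S$ does not occur in $\pi$, then $\sum_g\chi_S(g)\pi(g)=0$. Hence every map $\Phi$ on sets satisfies
$$\Phi(E_S)-\Phi(O_S)=2^{1-D}\sum_{g\in\mathsf{Sign}}\chi_S(g)\big(\Phi(gE_S)-\pi(g)\Phi(E_S)\big).\tag{2}$$
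A map steered by $\pi$ therefore merges the two sets. If it is steered only up to error $\eta$, it places them within $2\eta$.

This argument does not count how often each character must occur, and a nonlinear action has no decomposition into characters. Our lower bound resolves both points.

## 3 Main Results

Let $\kappa=\lfloor\log_2N\rfloor+1$, so that $2^{\kappa-1}\le N<2^\kappa$. Put $m_k=k\lfloor N/2^k\rfloor$ for $1\le k<\kappa$, and $m_\kappa=1$. Define
$$B(N,D)=\sum_{k=1}^{\kappa}\binom Dk,\qquad W(N,D)=\sum_{k=1}^{\kappa}m_k\binom Dk.\tag{3}$$

**Theorem 3.1 (The main result).** Let $N,D\ge2$.

**(a)** For sign flips,
$$W(N,D)\le L_{\mathsf{Sign}}(N,D)\le21\,W(N,D).$$

**(b)** Let $G$ be a group of signed permutation matrices containing $\mathsf{Sign}$ or $\mathsf{Perm}$. Then
$$\frac{B(N,D)}{16N^2}\le L_G(N,D)\le4N^2B(N,D).$$
If $N$ is a fixed power of two and $D\to\infty$, then $L_G(N,D)=(1+o(1))D^\kappa/\kappa!$.

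Each upper bound is attained by sum pooling with a polynomial encoder $\phi$ and a linear latent action. With this $\phi$, every continuous set function has the form of Eq. 1 for a continuous $\rho:\mathbb R^L\to\mathbb R$.

**Corollary 3.2.** Let $G$ be as in (b).

1. For fixed $N$, $L_G=\Theta(D^{\lfloor\log_2N\rfloor+1})$.
2. Along any sequence of pairs $(N,D)$, we have $L_G=(ND)^{O(1)}$ if and only if $\min\{N,D/\log N\}$ is bounded.
3. If $N\ge2^D$, then $L_{\mathsf{Sign}}=\Theta\big(ND(3/2)^D\big)$.

Thus each doubling of the set size raises the exponent of $D$ by one. For large sets, sign symmetry multiplies the unconstrained width by a factor of order $(3/2)^D$.

**Role of Continuity.** The lower bounds in (b) hold even for discontinuous $\Phi$. What matters is that the latent action is continuous on all of $\mathbb R^L$. The LP and LE layers are homeomorphisms onto their images, so the channel symmetries do act continuously on those images. Theorem 3.1 shows that, for fixed $N\ge4$ and large $D$, these actions cannot be extended to the surrounding space.

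**Comparison with Prior Results.** Unconstrained DeepSets needs width at least $D(N-1)$, even when the encoder depends on the target (Syed et al., 2026). An LP layer carries the same information as a list of sorted projections, which gives the third row of Table 1. These lower bounds are nearly linear in $ND$. The exponential bound of Zweig & Bruna (2022) restricts the activations. Our bounds restrict symmetry instead. We know of no earlier superpolynomial lower bound for injective set embeddings under these finite groups. Appendix A credits the earlier ideas used in the proofs.

## 4 Proof Outline

We derive Theorem 3.1 from four lemmas, which are proved in full in Appendices B and C. There are three steps.

1. Parity sets give spheres of inputs on which the group acts through a single character. Spheres with different characters make additive demands on $L$.
2. Two explicit forms of embedding layer meet these demands.
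3. Both layers have continuous inverses, which gives the decoder.

### 4.1 Lower Bounds

Write $\mathbb S^{m-1}$ for the unit sphere of $\mathbb R^m$. The first lemma is a form of Borel's formula from the theory of transformation groups.

**Lemma 4.1 (Additivity).** Let $A\cong(\mathbb Z/2)^r$ act on $\mathbb R^L$ by homeomorphisms, and let $\chi_1,\dots,\chi_J$ be distinct nontrivial characters of $A$. Suppose there are continuous maps $\gamma_j:\mathbb S^{n_j-1}\to\mathbb R^L$ with
$$g\cdot\gamma_j(u)=\gamma_j(\chi_j(g)u),\qquad\gamma_j(u)\ne\gamma_j(-u)$$
for all $g$ and $u$. Then $\sum_jn_j\le L$.

**Lemma 4.2 (Parity Spheres).** Let $A$ act linearly on $\mathbb R^D$, and let $1\le k\le\kappa$. Suppose $v_1,\dots,v_k$ are linearly independent and $gv_j=\psi_j(g)v_j$ for characters $\psi_j$. Put $\chi=\psi_1\cdots\psi_k$. There is a continuous map $X:\mathbb S^{m_k-1}\to\mathbb R^{N\times D}$ with
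$$gX(u)\sim X(\chi(g)u),\qquad X(u)\not\sim X(-u).$$

If $\Phi$ is a steerable embedding, then $\gamma=\Phi\circ X$ has the properties required in Lemma 4.1. It remains to count characters.

**Sign flips.** Take $A=\mathsf{Sign}$ and the coordinate vectors indexed by $S$, where $1\le|S|\le\kappa$. The characters $\chi_S$ are distinct and nontrivial. Therefore $L\ge W\ge B$.

**Channel permutations.** Let $q=2^s$ with $2\le q\le D$, and put $b=\lfloor D/q\rfloor$. Form $b$ disjoint blocks of channels, each indexed by $\mathbb F_2^s$. The group $A=(\mathbb F_2^s)^b$ acts by translating the indices in each block, so $A\subseteq\mathsf{Perm}$.

For $\xi\in\mathbb F_2^s\setminus\{0\}$, let $v_{i,\xi}$ have entry $(-1)^{\xi\cdot y}$ at position $y$ of block $i$, and zero elsewhere. Then $gv_{i,\xi}=(-1)^{\xi\cdot g_i}v_{i,\xi}$. Choose $k$ blocks and one such vector in each. Different choices give different nontrivial product characters, so
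$$L\ge\sum_{k=1}^\kappa m_k\binom bk(q-1)^k.\tag{4}$$

With $q=2$, this gives $L\ge B(N,b)$. A set of at most $\kappa$ channels is specified by the blocks it meets, one of three intersections with each, and whether it contains the possible leftover channel. Hence
$$B(N,D)\le2\cdot3^\kappa\big(1+B(N,b)\big)\le16N^2B(N,b).$$
For fixed $N$ and large $D$, take instead the largest power of two $q\le\sqrt D$. The last term of Eq. 4 is then $(1-o(1))D^\kappa/\kappa!$.

Part (b) uses only $m_k\ge1$. For that part we may restrict each sphere to one antipodal pair, on which every map is continuous.

### 4.2 Injectivity

#### 4.2.1 The Hyperbolic Monomial (HM) Layer

**Construction.** Let $\phi(x)=(x^\alpha)_{\alpha\in\Gamma}$, where
$$\Gamma=\Big\{\alpha\in\mathbb Z_{\ge0}^D\setminus\{0\}:\ \prod_j(\alpha_j+1)\le2N\Big\}.$$
A signed permutation of the channels induces a signed permutation of these monomials. The layer is therefore steerable for every group in (b).

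**Lemma 4.3 (Injectivity of HM).** Sum pooling with this encoder is an embedding, and $|\Gamma|\le4N^2B$. If $N$ is a fixed power of two, then $|\Gamma|=\binom D\kappa+O(D^{\kappa-1})$.

#### 4.2.2 The Parity-Magnitude (PM) Layer

**Construction.** For every $S\subseteq[D]$ with $|S|\le\kappa$, use the features $x^Sp(x^2)$, where $p(y)$ runs over the following polynomials.

| Size $k$ of $S$ | Number $r_k$ of random polynomials | Additional fixed polynomials |
|---|---|---|
| $0\le k\le\kappa-2$ | $D\lfloor2N/2^k\rfloor+1$ | none |
| $k=\kappa-1$ | $3\kappa-2$ | $1$; each $y_i$ with $i\in S$; $\sum_{i=1}^Dy_i$ |
| $k=\kappa$ | $3$ | $1$; $\sum_{i\in S}y_i$ |

The random polynomials have degree at most $2N$ and independent standard Gaussian coefficients, drawn separately for each $S$. We append the feature $\lVert x\rVert_2^2$. A sign flip $g$ multiplies $x^Sp(x^2)$ by $\chi_S(g)$, so the layer is $\mathsf{Sign}$-steerable.

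**Lemma 4.4 (Injectivity of PM).** With probability one, sum pooling with this encoder is an embedding. Its width is at most $21W$.

The first row of the table comes from a dimension count. Applying the same count at level $\kappa-1$ would lose a factor of order $\log N$. We avoid this by showing that a collision invisible to the lower levels involves at most three sign orbits.

### 4.3 Continuity

The features of both layers span $\lVert x\rVert_2^2$, so preimages of bounded sets under $\Phi$ are bounded. Thus $\Phi$ induces a proper continuous injection of $\mathbb R^{N\times D}/\!\sim$ into $\mathbb R^L$. Such a map is a homeomorphism onto a closed set. For a continuous set function $f$, the Tietze theorem extends $f\circ\Phi^{-1}$ to a continuous $\rho$ on $\mathbb R^L$. This completes the proof of Theorem 3.1.

## 5 Extensions

**Approximation by Deep Networks.** The obstruction persists for a single invariant target, even if the network is tailored to it and pools repeatedly. A *DeepSets network with $T$ rounds* computes
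$$z_t(X)=\sum_{i=1}^N\phi_t\big(x^{(i)},z_1(X),\dots,z_{t-1}(X)\big)\in\mathbb R^{L_t},\qquad t\in[T],$$
and outputs $\rho(z_1,\dots,z_T)$. The functions $\phi_t$ and $\rho$ are arbitrary, so hidden states attached to individual elements may have any size. Call the network $G$-steerable if each $z_t$ is. Consider
$$f_*(X)=\min\Big\{1,\ \sum_{i<j}\mathrm{ReLU}\big(1-\lVert x^{(i)}-x^{(j)}\rVert_1\big)\Big\}.$$
This is a ReLU Relational Network whose single pooled coordinate is invariant under all signed permutations.

**Theorem 5.1 (Separation from Relational Networks).** Let $N=2^n$. Suppose a $G$-steerable DeepSets network approximates $f_*$ with error less than $1/2$ on $\{-1,0,1\}^{N\times D}$.

- If $G=\mathsf{Sign}$, then $\sum_tL_t\ge\binom Dn$.
- If $G=\mathsf{Perm}$, then $\max_tL_t\ge\binom{\lfloor D/2\rfloor}{n}$, however large $T$ is.

Without steerability, one round of polynomial width represents $f_*$ exactly (Wang et al., 2024). With it, the HM layer does so at width $O(D^{n+1})$ for fixed $N$. The exponent in Theorem 5.1 is therefore within one of optimal.

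**Other Groups and the Complex Domain.** Only commuting involutions were needed for the lower bound.

**Theorem 5.2 (Extension to Other Groups).** If $G\subseteq GL_D(\mathbb R)$ has a subgroup isomorphic to $(\mathbb Z/2)^r$, then $L_G(N,D)\ge W(N,r)$.

This gives the bound $W(N,D)$ for the orthogonal group, and for independent phase rotations of $D$ complex channels. It also shows how little sign symmetry can be retained. When $N=D$, a family of subgroups of $\mathsf{Sign}$ admits polynomial width if and only if the subgroups have polynomial order. One direction is Lemma 2.3. The other follows from $W(N,r)\ge(r/\kappa)^\kappa$ for $r\ge\kappa$.

## 6 Conclusion

Polynomial-width set representation depends on breaking the symmetry between feature channels. Respecting their sign flips or permutations requires width of order $D^{\lfloor\log_2N\rfloor+1}$ for fixed $N$, whatever the architecture and latent action. Sum pooling attains this order.

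**Limitations.** We do not improve the bounds for unconstrained embeddings, and a factor polynomial in $N$ remains in Theorem 3.1(b). The lower bounds are worst-case statements. On sets whose elements have distinct norms, the squared norm is an invariant anchor. The $N(D+1)$ features $\lVert x\rVert_2^{2l}$ and $\lVert x\rVert_2^{2l-2}x$, $l\in[N]$, then suffice.

## A Other Related Work

An equivariant map cannot remove a symmetry of its input (Smidt et al., 2021). Joshi et al. (2023) and Cen et al. (2024) use this principle to show that low-degree rotation representations lose information on symmetric configurations. Maron et al. (2019) prove a lower bound on tensor order for networks invariant under the alternating group. These results concern linear latent actions. For symmetry in the element order alone, Bhattacharyya (2026) shows that the parameter overhead on Boolean inputs is small.

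Parity sets are classical. They underlie the gadget of Cai et al. (1992) and the lower bound for sorted projections (Dym et al., 2026). Lemma C.1(i) is a version of the support bound for null designs (Frankl & Pach, 1983). The threshold $\lfloor\log_2N\rfloor+1$ also occurs for separating multisymmetric invariants over $\mathbb F_2$ (Kemper et al., 2022).

Lemma 4.1 adapts Borel's formula (Borel, 1960, Ch. XIII), and we prove it with the index of Fadell & Husseini (1988). The interpolation property behind the HM layer is known (Sauer, 2018). Lemma C.2 follows the dimension-counting method of Dym & Gortler (2024). The properness argument in Section 4.3 is the one Wang et al. (2024) use for LP.

## B Proofs for the Lower Bounds

### B.1 Additivity

All coefficients are in $\mathbb F_2$. For a space $Y$ with an action of $A\cong(\mathbb Z/2)^r$, let $H_A^*(Y)=H^*(EA\times_AY)$ be its Borel cohomology. The ring $R=H^*(BA)$ is a polynomial ring in $r$ variables of degree one. Its nonzero linear forms $t_\chi$ correspond bijectively to the nontrivial characters. Define
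$$\operatorname{Ind}(Y)=\ker\big(R\to H_A^*(Y)\big).$$
We use three standard facts.

**(T1) Smith's theorem** (Bredon, 1972, Ch. III, §7). If a finite 2-group acts by homeomorphisms on $\mathbb S^L$ with a fixed point, its fixed set has the Čech cohomology of $\mathbb S^d$ for some $0\le d\le L$.

**(T2) Alexander duality** (Spanier, 1966, §6.2). For compact sets $K'\subseteq K\subseteq\mathbb S^L$,
$$H_i(\mathbb S^L\setminus K',\mathbb S^L\setminus K)\cong\check H^{L-i}(K,K').$$

**(T3) Properties of the index** (Fadell & Husseini, 1988). A continuous equivariant map $Y\to Y'$ implies $\operatorname{Ind}(Y')\subseteq\operatorname{Ind}(Y)$. If a representation is a sum of nontrivial characters $\psi_1,\dots,\psi_m$, then the index of its unit sphere is generated by $t_{\psi_1}\cdots t_{\psi_m}$.

*Proof of Lemma 4.1.* Assume $J\ge1$. Let $F\subseteq\mathbb R^L$ be the fixed set of $A$, and put $U=\mathbb R^L\setminus F$.

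*Step 1: $\operatorname{Ind}(U)$ has a generator of degree at most $L$.* The action extends to $\mathbb S^L=\mathbb R^L\cup\{\infty\}$, with fixed set $F\cup\{\infty\}$. Apply (T1), and then (T2) with $K=F\cup\{\infty\}$ and $K'=\{\infty\}$. It follows that $H^*(\mathbb R^L,U)$ is $\mathbb F_2$ in degree $L-d$ and zero in all other degrees.

The group acts trivially on this cohomology, because $\mathbb F_2$ has no nontrivial automorphism. The Serre spectral sequence of the pair over $BA$ therefore has a single row. So $H_A^*(\mathbb R^L,U)$ is a free $R$-module on one generator of degree $L-d$. Since $\mathbb R^L$ is contractible, $H_A^*(\mathbb R^L)=R$. The exact sequence
$$H_A^*(\mathbb R^L,U)\longrightarrow R\longrightarrow H_A^*(U)$$
now gives $\operatorname{Ind}(U)=(e)$, with $e$ homogeneous of degree $L-d$.

*Step 2: $e\ne0$.* Let $V$ be the space of functions $v:A\to\mathbb R^L$ with $\sum_hv(h)=0$, under the linear action $(gv)(h)=v(hg)$. It is a sum of nontrivial characters. For $z\in U$, put
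$$v_z(h)=h\cdot z-\frac1{|A|}\sum_{h'\in A}h'\cdot z.$$
The map $z\mapsto v_z$ is continuous and equivariant. It never vanishes, since no point of $U$ is fixed. Normalizing gives an equivariant map from $U$ to the unit sphere of $V$. By (T3), $\operatorname{Ind}(U)$ contains a product of nonzero linear forms. Hence $e\ne0$.

*Step 3: each sphere contributes a factor of $e$.* Choose $g$ with $\chi_j(g)=-1$. Then $g\cdot\gamma_j(u)=\gamma_j(-u)\ne\gamma_j(u)$, so $\gamma_j$ takes values in $U$. Its domain is the unit sphere in $n_j$ copies of $\chi_j$. By (T3), $t_{\chi_j}^{n_j}$ divides $e$.

Distinct nonzero linear forms over $\mathbb F_2$ are coprime. Thus $\prod_jt_{\chi_j}^{n_j}$ divides the nonzero polynomial $e$, and $\sum_jn_j\le L-d\le L$. ∎

### B.2 Parity Spheres

*Proof of Lemma 4.2.* If $k=\kappa$, let $X(1)$ and $X(-1)$ be $E(\mathbf 1)$ and $O(\mathbf 1)$, padded with zero rows. This is possible because $2^{\kappa-1}\le N$, and both claims follow from Definition 2.4.

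If $k<\kappa$, put $s=\lfloor N/2^k\rfloor$. Write $u\in\mathbb S^{ks-1}$ as $(u_1,\dots,u_s)$ with $u_l\in\mathbb R^k$, and put $c_l=3l\mathbf 1$. Define
$$X(u)=\biguplus_{l=1}^s\big(E(c_l+u_l)\uplus O(c_l-u_l)\big),$$
listing the rows in a fixed order and appending $N-2^ks$ zero rows. This is continuous in $u$. An element with $\chi(g)=1$ preserves every parity set. An element with $\chi(g)=-1$ exchanges $E$ and $O$, which replaces $u$ by $-u$.

In the coordinates $v_1,\dots,v_k$, the rows of $X(u)$ with all coefficients positive are exactly the points $c_l+u_l$. They lie in the disjoint cubes $[3l-1,3l+1]^k$. Hence the set $X(u)$ determines $u$, and $X(u)\not\sim X(-u)$. ∎

## C Proofs for the Embedding Layers

For $X\not\sim X'$, let $\mu(x)$ be the multiplicity of $x$ in $X$ minus its multiplicity in $X'$. Then $\mu$ is nonzero and integer-valued, with
$$\sum_x\mu(x)=0,\qquad\lVert\mu\rVert_1\le2N<2^{\kappa+1}.$$
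Write $\langle\mu,p\rangle=\sum_x\mu(x)p(x)$. We must show that $\langle\mu,\phi\rangle\ne0$.

### C.1 The HM Layer

*Proof of Lemma 4.3.* Let $Z$ be the support of $\mu$. Order the monomials by degree and then lexicographically. Call a monomial *standard* if its restriction to $Z$ is not a linear combination of earlier ones. Polynomials interpolate arbitrary values on $Z$, so the standard monomials form a basis of $\mathbb R^Z$.

A multiple of a nonstandard monomial is nonstandard, as one sees by multiplying its linear relation. So all $\prod_j(\alpha_j+1)$ divisors of a standard monomial $x^\alpha$ are standard. Their number is at most $|Z|\le2N$, which gives $\alpha\in\Gamma\cup\{0\}$. Since $\mu\ne0$ and $\langle\mu,1\rangle=0$, some $\alpha\in\Gamma$ has $\langle\mu,x^\alpha\rangle\ne0$.

For the width, write $|\Gamma|=\sum_{k=1}^\kappa h_k\binom Dk$, where $h_k$ counts the $k$-tuples of integers at least $2$ with product at most $2N$. Then
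$$h_k\le(2N)^2\Big(\sum_{l\ge2}l^{-2}\Big)^k\le4N^2.$$
If $N$ is a power of two, then $2N=2^\kappa$ and $h_\kappa=1$. ∎

### C.2 The PM Layer

For $\nu:\{\pm1\}^I\to\mathbb Z$ and $S\subseteq I$, put $\widehat\nu(S)=\sum_\epsilon\nu(\epsilon)\epsilon^S$. The *spectrum* of $\nu$ is the family of sets $S$ with $\widehat\nu(S)\ne0$.

**Lemma C.1 (Sparse Spectra).** Let $S$ be an inclusion-minimal member of the spectrum of $\nu$.

(i) We have $\lVert\nu\rVert_1\ge2^{|S|}$.

(ii) If $\lVert\nu\rVert_1<2^{|S|+1}$, then for each $j\in I\setminus S$ the spectrum has a member $S_j$ with $j\in S_j\subseteq S\cup\{j\}$.

*Proof.* Suppose $S$ is the only member of the spectrum contained in a set $T\subseteq I$. By Fourier inversion, summing $\nu$ over the coordinates outside $T$ gives $2^{-|T|}\widehat\nu(S)\epsilon^S$. This function on $\{\pm1\}^T$ is integer-valued and nowhere zero, so $\lVert\nu\rVert_1\ge2^{|T|}$.

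Taking $T=S$ proves (i). Under the hypothesis of (ii), the set $T=S\cup\{j\}$ must contain a second member. That member contains $j$ because $S$ is minimal. ∎

We decompose $\mu$ into sign orbits. Each orbit has a representative $a\in[0,\infty)^D$. Put $I_a=\{j:a_j>0\}$. The points of the orbit are indexed by their signs, so the restriction of $\mu$ is a function $\mu_a:\{\pm1\}^{I_a}\to\mathbb Z$. Call $a$ *active* if $\mu_a\ne0$, and set $\widehat\mu_a(S)=0$ when $S\not\subseteq I_a$. Then
$$\langle\mu,x^Sp(x^2)\rangle=\sum_{a\text{ active}}\widehat\mu_a(S)\,a^S\,p(a^2).\tag{5}$$
Note that $a^S\ne0$ whenever $\widehat\mu_a(S)\ne0$.

Let $\Sigma$ be the union of the spectra of the active orbits. The numbers of free parameters and of nontrivial random equations are
$$P(\mu)=\sum_{a\text{ active}}|I_a|,\qquad Q(\mu)=\sum_{S\in\Sigma,\ |S|\le\kappa}r_{|S|}.$$

**Lemma C.2 (Dimension Count).** With probability one, $\langle\mu,\phi\rangle\ne0$ for all $\mu$ as above with $Q(\mu)>P(\mu)$.

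*Proof.* Since $\lVert\mu\rVert_1\le2N$, there are finitely many possible lists of pairs $(I_a,\mu_a)$. Fix one with $Q>P$. The choices of distinct representatives with these supports form an open set $\Omega\subseteq\mathbb R^P$. Let $\theta\in\mathbb R^M$ collect the random coefficients.

At each point of $\Omega$, the vectors $a^2$ are distinct and number at most $2N$. Polynomials of degree at most $2N$ interpolate arbitrary values on them. For $S\in\Sigma$, Eq. 5 is therefore a nonzero linear functional of $p$.

The $Q$ resulting functionals involve disjoint blocks of $\theta$. They thus define a submersion $\Omega\times\mathbb R^M\to\mathbb R^Q$. Its zero set is a smooth manifold of dimension $P+M-Q<M$, whose projection to $\mathbb R^M$ has measure zero. A finite union over the lists completes the proof. ∎

*Proof of Lemma 4.4.* Fix coefficients for which Lemma C.2 holds.

**Injectivity.** Suppose $\langle\mu,\phi\rangle=0$. Let $k$ be the least size of a member of $\Sigma$, and let $\ell$ be the number of active orbits. By Lemma C.1(i), every active orbit has $\lVert\mu_a\rVert_1\ge2^k$. Hence $\ell\le\lfloor2N/2^k\rfloor$ and $k\le\kappa$.

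If $k\le\kappa-2$, then $P\le D\ell<r_k\le Q$, contrary to Lemma C.2. So $k\ge\kappa-1$ and $\ell\le3$.

We use the following consequence of Lemma C.1.

> $(*)$ If an active orbit has $\lVert\mu_a\rVert_1<2^\kappa$, then its spectrum contains a set $S$ of size $\kappa-1$. For each $j\in I_a\setminus S$, it also contains a set $S_j$ with $j\in S_j\subseteq S\cup\{j\}$. These sets are all distinct and have size $\kappa-1$ or $\kappa$.

*One orbit.* Take $S\in\Sigma$ of size $k$. The feature $x^S$ is present, and Eq. 5 consists of a single nonzero term. This is a contradiction.

*Two orbits.* Call them $a$ and $a'$, with $\lVert\mu_a\rVert_1\le N<2^\kappa$. Apply $(*)$ to $a$, and let $T$ be $S$ or one of the $S_j$. The feature $x^T$ gives
$$\widehat\mu_{a'}(T)(a')^T=-\widehat\mu_a(T)a^T\ne0.$$
By Eq. 5, every polynomial $p$ assigned to $T$ then satisfies $p(a^2)=p((a')^2)$.

For $T=S$, we obtain $a_i=a_i'$ for $i\in S$, and $\lVert a\rVert_2=\lVert a'\rVert_2$. For $T=S_j$, of either size, we obtain $\sum_{i\in S_j}a_i^2=\sum_{i\in S_j}(a_i')^2$. Hence $a_j=a_j'$. So $a$ and $a'$ agree on $I_a$, and equality of the norms forces $a'$ to vanish elsewhere. Thus $a=a'$, a contradiction.

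*Three orbits.* Each has $\lVert\mu_a\rVert_1<2^{\kappa+1}-2\cdot2^{\kappa-1}=2^\kappa$. Apply $(*)$ to an orbit maximizing $s=|I_a|$. Since $r_{\kappa-1}\ge r_\kappa=3$,
$$Q\ge(3\kappa-2)+3(s-\kappa+1)=3s+1>P.$$
This again contradicts Lemma C.2.

**Width.** The number of features is
$$L=1+\sum_{k=0}^{\kappa-2}\big(D\lfloor2N/2^k\rfloor+1\big)\binom Dk+(4\kappa-1)\binom D{\kappa-1}+5\binom D\kappa.$$
Put $w_0=0$ and $w_k=m_k\binom Dk$ for $1\le k\le\kappa$, so that $W=\sum_kw_k$. We have
$$D\binom Dk=k\binom Dk+(k+1)\binom D{k+1},$$
and $N/2^j\le2\lfloor N/2^j\rfloor$ for $j<\kappa$. Therefore
$$\frac{2N}{2^k}D\binom Dk\le4w_k+8w_{k+1}\qquad(0\le k\le\kappa-2).$$
These terms sum to at most $12W$. Also $1+\sum_{k=0}^{\kappa-2}\binom Dk\le2+W\le2W$. Finally, $4\kappa-1\le7(\kappa-1)=7m_{\kappa-1}$, so the last two terms total at most $7W$. Hence $L\le21W$. ∎

## D Proofs for the Corollary and the Extensions

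*Proof of Corollary 3.2.* Part 1 follows from Theorem 3.1(b).

For part 2, the same theorem lets us replace $L_G$ by $B$. If $N\le C$, then $B$ is polynomial in $D$. If $D\le C\log_2N$, then $B\le2^D\le N^C$. If the minimum is unbounded, pass to a subsequence on which $\kappa\to\infty$ and $\tau=D/\kappa\to\infty$. There $\log B\ge\kappa\log\tau$, whereas $\log(ND)=O(\kappa+\log\tau)$. Their ratio tends to infinity.

For part 3, we have $\kappa>D$. So $W$ lies between one half of the following quantity and the quantity itself:
$$N\sum_{k=1}^Dk2^{-k}\binom Dk=\frac{ND}{3}\Big(\frac32\Big)^D.\qquad∎$$

*Proof of Theorem 5.1.* For sign flips, take $A=\mathsf{Sign}$ and $v_j=e_j$. For permutations, let $A$ be generated by the transpositions $(2j-1,2j)$, and take $v_j=e_{2j-1}-e_{2j}$ for $j\le\lfloor D/2\rfloor$.

For each set $S$ of $n$ indices, form $E=E(\mathbf 1)$ and $O=O(\mathbf 1)$ from $(v_j)_{j\in S}$. Put
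$$X_S^+=E\uplus E,\qquad X_S^-=O\uplus O,\qquad X_S^0=E\uplus O.$$
Each has $N$ rows with entries in $\{-1,0,1\}$. The first has repeated rows, so $f_*(X_S^+)=1$. The rows of the third are at distance at least $2$ from one another, so $f_*(X_S^0)=0$.

Suppose $z_t(X_S^+)=z_t(X_S^-)$ for every $t$. If the three inputs have the same pooled vectors before round $t$, then
$$z_t(X_S^0)=\tfrac12\big(z_t(X_S^+)+z_t(X_S^-)\big)=z_t(X_S^+).$$
By induction, the network gives the same output on $X_S^+$ and $X_S^0$. This contradicts the error bound. So every $S$ has a round $t$ with $z_t(X_S^+)\ne z_t(X_S^-)$.

For that round, the map $\gamma(\pm1)=z_t(X_S^\pm)$ on $\mathbb S^0$ satisfies the hypotheses of Lemma 4.1. Its character is the product of the characters of the $v_j$ with $j\in S$. These products are distinct and nontrivial, so round $t$ separates at most $L_t$ of the pairs. Summing over $t$ proves the claim for sign flips.

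For permutations, any two pairs $(X_S^+,X_S^-)$ are related by a permutation of the channels. The latent action is by bijections, so a round that separates one pair separates all of them. That round has $L_t\ge\binom{\lfloor D/2\rfloor}{n}$. ∎

*Proof of Theorem 5.2.* Let $A\cong(\mathbb Z/2)^r$ be the subgroup. Its elements are commuting involutions and can be diagonalized simultaneously. Since $A$ acts faithfully, the characters on the diagonal generate its character group.

Choose a basis $\psi_1,\dots,\psi_r$ among these characters, with eigenvectors $v_1,\dots,v_r$. The vectors are linearly independent, and the products $\prod_{j\in S}\psi_j$ for nonempty $S\subseteq[r]$ are distinct and nontrivial. Lemmas 4.1 and 4.2 give
$$L\ge\sum_{k=1}^\kappa m_k\binom rk=W(N,r).\qquad∎$$
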